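# Set-Level Labels Force Linear Instance Features: A Sharp Threshold from Vector Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining with set-level labels fits an instance encoder together with a nonlinear head on pooled features. The head is then discarded, and a linear probe is trained on single instances. Existing analyses of this pipeline assume that set-level accuracy controls instance-level accuracy. We determine when it does.

For sets of $a$ independent instances and Euclidean features of dimension $D$, there is a threshold
$$L_*\asymp\max\{a^{1/4},\sqrt{a/D}\}$$
on the Lipschitz constant of the head. Below it, *every* accurate model represents linearly the instance attributes on which the set label depends, even in infinite dimension. Above it, an accurate model can leave every linear classifier near chance. In an arbitrary norm the threshold for regression probes is, up to logarithms, $\sqrt a$ divided by the vector balancing constant of $\sqrt a$ vectors. For labels such as the most frequent class, we identify exactly which tasks become linear. The proof hides a low-discrepancy block of about $\sqrt a$ instances inside an independent sample.

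## 1 Introduction

Labels for sets are often much cheaper than labels for their members. A pathology slide comes with a diagnosis, while its thousands of patches are unannotated. The FACILE method of Zhang et al. (2024) exploits this. It trains an instance feature map and a set-input head on set labels, discards the head, and fits a linear classifier on a few labeled instances.

Their analysis, following Robinson et al. (2020), assumes a *relative Lipschitz condition*: changing the feature map cannot change the instance-level loss unless it changes the set-level prediction. A link of this kind is what one would like to prove, and there is reason to doubt that it exists. The head is nonlinear and learned, so it may read a code that no linear probe can read.

For example, give each instance a class $y\in\{\pm1\}$ and an independent nuisance sign $\xi$. Let its feature be $\xi+y/(C\sqrt a)$, with $C$ large. The sum over $a$ instances is an integer plus a small remainder, and the remainder reveals $\sum_j y_j$. A head can therefore predict the class counts, although the feature is almost uncorrelated with $y$. This head has Lipschitz constant of order $\sqrt a$. We ask how much cheaper such a code can be made.

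**Our contribution.** We find the cost of the cheapest code, for every set size, dimension and norm.

- A model with set-level excess risk $\varepsilon$ and an $L$-Lipschitz head has linear probe error $O(\varepsilon+(L/L_*)^2)$ on the attributes to which the label is sensitive (Theorem 3). The encoder is arbitrary, and the learner need not know the labeling rule.
- The threshold $L_*$ cannot be improved (Theorem 4). At fixed accuracy it is exact up to constants in Euclidean spaces, and up to logarithms in every norm.
- For every label, a model below the threshold linearly contains the predictor targeted by the baseline that copies the set label to each instance (Theorem 5). It can contain much more (Theorem 8).

These results give a dimension-free $O(1/n)$ dependence on the number $n$ of fine-grained labels, without a relative Lipschitz condition (Corollary 6).

## 2 Linear Representation Learning from Set-Level Labels

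**Notation.** A set $S=(X_1,\dots,X_a)$ consists of independent draws from a distribution $P$ on $\mathcal X$. Section 3.3 allows $P$ to vary between sets. The set label $W$ is a square-integrable Euclidean vector, with categorical labels encoded one-hot. Its regression function $F(s)=\mathbb E[W\mid S=s]$ is symmetric.

For a tuple $A$ we write $\sum_A f=\sum_{x\in A}f(x)$, and $\cup$ denotes concatenation. The letters $c,C$ denote positive absolute constants.

### 2.1 The Pooled Model

Let $E\ne\{0\}$ be a separable real Banach space with dual norm $\|\cdot\|_*$. A *feature map* is a measurable $e:\mathcal X\to E$ with $\|e(x)\|\le1$. The model predicts $g(\phi^e(s))$, where
$$\phi^e(s)=\frac1{\sqrt a}\sum_{x\in s}e(x).$$
The head $g$ is $L$-Lipschitz on the range of $\phi^e$, with $L>0$. Mean pooling and sum pooling differ from this only by a rescaling of $g$.

**Definition 1** (Pretraining and probing errors). The set-level excess risk under squared loss is
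$$\mathbb E\|g(\phi^e(S))-F(S)\|^2 .$$
The linear probe error of a task $u\in L^2(P)$ is
$$\mathrm{Err}(u;e,\Lambda)=\inf_{\|w\|_*\le\Lambda,\ b\in\mathbb R}\mathbb E\big(u(X)-\langle w,e(X)\rangle-b\big)^2 .$$
We write $\mathrm{Err}(u;e)$ when $w$ is unconstrained.

For categorical labels, Pinsker's inequality bounds this excess risk by twice the excess cross-entropy.

### 2.2 Theoretical Analysis

A label can only teach tasks on which it depends. The next condition expresses this dependence. It concerns the data alone and involves no feature map or head.

**Definition 2** (Sensitivity). Let $\kappa>0$, $0<\tau\le1$ and $\eta\ge0$. The label is *$(\kappa,\tau,\eta)$-sensitive* to $u:\mathcal X\to[-1,1]$ if, for all $1\le k\le\tau\sqrt a$ and all $A,B\in\mathcal X^k$,
$$\mathbb E_{S'\sim P^{a-k}}\|F(S'\cup A)-F(S'\cup B)\|\ \ge\ \frac{\kappa}{\sqrt a}\Big|\sum_Au-\sum_Bu\Big|-\eta .$$

Section 3 verifies this for label proportions, the most frequent class, and general functions of pooled statistics.

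The *vector balancing constant* of $E$ is
$$\beta_k=\sup_{\|v_1\|,\dots,\|v_k\|\le1}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_i\sigma_iv_i\Big\| .$$
It is nondecreasing in $k$ and at least $1$. Put
$$\beta=\beta_{\lfloor\sqrt a\rfloor},\qquad L_*=\frac{\sqrt a}{\beta},\qquad
\omega=\begin{cases}1&\text{if $E$ is a Hilbert space,}\\ \log(3a)&\text{otherwise.}\end{cases}$$

In a Hilbert space of dimension $D\le\infty$, it is classical that $\beta_k=\sqrt{\min(k,D)}$. Orthonormal vectors give the lower bound. For the upper bound, an extreme point of $\{x\in[-1,1]^k:\sum x_iv_i=0\}$ has at most $\min(k,D)$ fractional coordinates, which can be rounded independently without bias. Thus $L_*\asymp\max\{a^{1/4},\sqrt{a/D}\}$.

In $\ell_\infty^D$, random signs give $L_*\ge a^{1/4}/\sqrt{2\log 2D}$. In $\ell_1^D$ with $D\ge\sqrt a$, we have $L_*\asymp1$.

**Theorem 3** (Pooling forces linearity). *Suppose the label is $(\kappa,\tau,\eta)$-sensitive to $u$. Every feature map $e$ that has an $L$-Lipschitz head with excess risk at most $\varepsilon$ satisfies*
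$$\mathrm{Err}(u;e,L/\kappa)\le\frac{C}{\kappa^2\tau^2}\left(\varepsilon+\eta^2+\frac{\omega^2(L+\kappa)^2}{L_*^2}\right).$$

In a Hilbert space, heads with Lipschitz constant $o(a^{1/4})$ therefore cannot hide the task, however wide the encoder is. Above the threshold the conclusion fails completely.

**Theorem 4** (Sharpness in every space). *Fix $E$, $a$ and $0<\varepsilon,\gamma\le1$. There are a distribution on a finite space, a balanced class label $y:\mathcal X\to\{\pm1\}$, and a feature map $e$ that determines $y$ exactly, with the following properties.*

1. *The label $W=a^{-1/2}\sum_S y$ is predicted with excess risk at most $\varepsilon$ by a head with*
$$L\le C\gamma^{-2}\omega^2\sqrt{\log(10/\varepsilon)}\;L_* .$$
2. *$\mathrm{Err}(y;e)\ge1-\gamma$.*
3. *If $E$ is a Hilbert space, every affine halfspace in $E$ misclassifies $y$ with probability at least $(1-\gamma)/2$.*

*The same holds for the majority label with random tie-breaking, with excess risk $C\varepsilon$ and an extra factor $1/\varepsilon$ in $L$.*

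The next result needs no sensitivity assumption. The FSP-Patch baseline of Zhang et al. (2024) gives each instance the label of its set, so its Bayes predictor is $\mathbb E[W\mid X_1=x]$. For a real label, or one coordinate of a vector label, rescale this predictor as
$$u_F(x)=\sqrt a\,\big(\mathbb E[W\mid X_1=x]-\mathbb EW\big).$$
This is its natural scale, since $\mathbb Eu_F^2\le\operatorname{Var}F$, with equality for additive $F$.

**Theorem 5** (Arbitrary labels). *Let $F$ be real-valued with $\operatorname{Var}F\le1$. Every feature map $e$ that has an $L$-Lipschitz head with excess risk at most $\varepsilon$ satisfies*
$$\mathrm{Err}(u_F;e,L)\le C\,(\varepsilon+\omega L/L_*).$$

Theorem 3 holds for all models simultaneously, so it applies to the output of any pretraining algorithm.

**Corollary 6** (End-to-end rate). *Let $E$ be a Hilbert space, let the fine-grained label be $Y=u(X)$, and let the set label be $(\kappa,\tau,\eta)$-sensitive to $u$. Suppose pretraining on $m$ sets returns $\hat e$ and an $L$-Lipschitz head with excess risk at most $\mathrm{Rate}_m$. Then averaged stochastic gradient descent on $n$ fresh labeled instances returns an affine $\hat f$ with*
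$$\mathbb E\big(\hat f(\hat e(X))-Y\big)^2\le\frac{C}{\kappa^2\tau^2}\left(\mathrm{Rate}_m+\eta^2+\frac{(L+\kappa)^2}{L_*^2}+\frac{(L+\kappa)^2}{n}\right).$$
*For $Y\in\{\pm1\}$, this also bounds the expected classification error of the sign of $\hat f\circ\hat e$.*

The proof of Theorem 3 has three steps.

1. If no probe fits $u$, convex duality gives two reweightings of $P$ whose means of $u$ differ by more than their mean features can explain (Proposition 10).
2. From each reweighting we draw a block of at most $\sqrt a$ instances whose feature sum is within about $\beta$ of its mean. The block is still so random that, inside an independent sample, it has bounded $\chi^2$-divergence from ordinary data (Proposition 9).
3. The model must then be accurate on sets containing either block. Exchanging the blocks changes the label but barely moves the pooled feature, so the head must be steep.

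Appendix A gives the details, and Appendix B proves Theorem 4.

## 3 Case Study

### 3.1 Pretrain with Label Proportions

Let $W=a^{-1/2}\sum_Sy$ for a class label $y:\mathcal X\to\{\pm1\}$. This label is $(1,1,0)$-sensitive to $y$ under every $P$. Predicting it is the same as predicting the mean label from mean-pooled features, with an $L$-Lipschitz head and excess risk $\varepsilon/a$.

Let $\mathcal M(a,D,L,\varepsilon)$ be the supremum of $\mathrm{Err}(y;e)$ over all $P$, all $y$, and all Euclidean feature maps of dimension $D$ that have an $L$-Lipschitz head with excess risk at most $\varepsilon$.

**Corollary 7.** *For $D\ge2$, $L\ge8$ and $0<\varepsilon\le1$,*
$$c\min\left\{1,\ \varepsilon+\frac{L^2\min(D,\sqrt a)}{a\log(10/\varepsilon)}\right\}\le\mathcal M(a,D,L,\varepsilon)\le C\min\left\{1,\ \varepsilon+\frac{L^2\min(D,\sqrt a)}{a}\right\}.$$

Both terms are therefore necessary, and extra width stops mattering at $D\asymp\sqrt a$.

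### 3.2 Pretrain with Functions of Class Counts

Let $U:\mathcal X\to\mathbb R^K$ be bounded, with mean zero and nonsingular covariance. Let $\psi$ be a bounded Borel map from $\mathbb R^K$ to a Euclidean space that is continuous almost everywhere. Consider labels with
$$F(s)=\psi\Big(a^{-1/2}\sum_sU\Big).$$
The directions ignored by the label form the subspace
$$I_\psi=\{h:\ \psi(\cdot+th)=\psi\text{ a.e. for every }t\in\mathbb R\}.$$
Call a sequence of Hilbert-valued models $(e_a,g_a)$ *subcritical* if its excess risk and its ratio $L/L_*$ both tend to zero as $a\to\infty$.

**Theorem 8** (Exactly which tasks become linear). *Subcritical sequences exist. A task $u\in L^2(P)$ satisfies $\mathrm{Err}(u;e_a)\to0$ along every subcritical sequence if and only if*
$$u=b+\langle\theta,U\rangle\quad\text{a.s., for some } b\in\mathbb R \text{ and } \theta\perp I_\psi .$$

**Most frequent class.** With $K$ equally likely classes, let $U$ be the centered one-hot vector, viewed in the sum-zero hyperplane. Let $\psi$ be the uniform distribution on the largest coordinates. Then $I_\psi=\{0\}$, so every class indicator becomes linear. Appendix C gives the rate $C_K(\varepsilon+(L+1)^2/L_*^2)$. No distinction within a class is forced. Any such distinction found in practice must come from something other than the pretraining risk.

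**Separation from label copying.** Let $y$ be a balanced sign and $W=\mathbf 1\{|\sum_Sy|>\sqrt a\}$. By symmetry, $\mathbb E[W\mid X_1]$ is constant, so a constant feature map is optimal for FSP-Patch. Yet every subcritical pooled model represents $y$ linearly. In the same way, the single binary label given by $\psi(z)=\mathbf 1\{\|z\|>1\}$ forces all $K$ coordinates of $U$.

### 3.3 Attention Pooling and Whole Slide Images

**Attention pooling.** The model of Ilse et al. (2018) has the form $g\big(\sqrt a\sum_s\alpha e/\sum_s\alpha\big)$. Suppose $E$ is Euclidean and $0<\alpha_0\le\alpha(x)\le1$. If $q\ge\alpha_0$ and $\|p'\|\le q'$, then
$$\|p/q-p'/q'\|\le(\|p-p'\|+|q-q'|)/\alpha_0 .$$
The model is therefore a $(2L/\alpha_0)$-Lipschitz head on the pooled feature $(\alpha e,\alpha)/\sqrt2$. Theorem 3 applies and gives a probe of the form $\alpha(x)(\langle w,e(x)\rangle+b')+b$, in which the attention weight multiplies an affine score.

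**Variation between slides.** Suppose each set first draws a slide $\theta$ and then draws its instances independently from $P_\theta$. Suppose that, with probability $\pi>0$ over $\theta$, Definition 2 holds under $P_\theta$ and the test distribution satisfies $P\le\rho P_\theta$. One such slide has conditional excess risk at most $\varepsilon/\pi$. Applying Theorem 3 to that slide gives a single probe for $P$, with $\varepsilon$ replaced by $\varepsilon/\pi$ and the bound multiplied by $\rho$.

## 4 Related Work

**Weakly supervised learning.** Robinson et al. (2020) and Zhang et al. (2024) derive fast rates from an assumed relation between the pretraining and downstream losses. Wang et al. (2023) prove such relations when the network outputs instance labels that pass through a transition function. Li et al. (2024) do so for label proportions. In those two settings the encoder is itself the classifier. Here it outputs an unrestricted bounded vector, and the existence of a linear classifier is the conclusion.

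**Linear representations.** Linear identifiability results usually concern the layer that feeds a linear or softmax readout (Roeder et al., 2021; Marconato et al., 2024). Nelson et al. (2026) reach earlier layers through locally bi-Lipschitz decoders. Our head can be scalar-valued and needs no lower Lipschitz bound. The closest work for Deep Sets (Zaheer et al., 2017) is Wehenkel et al. (2026), who show that training on pairs recovers a mean-pool sufficient statistic. Garg et al. (2026) separate linear from nonlinear decoding of sparse features in terms of dimension. We know of no earlier threshold relating linear decodability to set size and head regularity. Gaussian approximation suggests the scale $\sqrt{a/D}$ (Zhai, 2018), but its error grows with the dimension.

**Discrepancy and thinning.** Repeated halving is a standard way to build low-discrepancy samples (Lovász et al., 1986; Dwivedi and Mackey, 2021; Reis and Rothvoss, 2022). Smirnov and Vershynin (2026) use randomized halving to obtain low-discrepancy sets close to random ones. Second-moment bounds for planted spread sets appear in Mossel et al. (2022). Proposition 9 combines these two techniques. It needs a new random grouping in every round, and a sorting step that handles very uneven reweightings. Our arguments for general norms use theorems of Mendelson and Vershynin (2002) and Dadush et al. (2018). The halfspace lower bound uses the expander null space property of Berinde et al. (2008).

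## 5 Conclusion and Discussion

**Summary.** Pooling over large sets forces accurate models to represent the relevant instance attributes linearly, unless the head is steep. The required steepness is $\sqrt a/\beta_{\lfloor\sqrt a\rfloor}$. Below this threshold, the link between set-level and instance-level risk can be proved from properties of the label.

**Limitation and future work.** The results concern large sets, such as the patches of a whole slide. They are not numerically informative at the set sizes of at most 15 used by Zhang et al. (2024). They do not cover attention between instances before pooling. Logarithmic gaps remain for non-Euclidean norms and in the dependence on $\varepsilon$. Theorem 4 shows that bad solutions exist above the threshold, but not that gradient descent finds them.

## A Linear Probe Bound

We use two known facts.

**Hoeffding decomposition.** A symmetric $h\in L^2(P^a)$ can be written as $h(x)=\sum_{T\subseteq[a]}h_{|T|}(x_T)$. Here $h_0=\mathbb Eh$, and each $h_d$ with $d\ge1$ is symmetric and integrates to zero in every variable. Moreover, $\|h\|_2^2=\sum_d\binom ad\|h_d\|_2^2$.

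**Elton's theorem** (Mendelson and Vershynin, 2002, Section 1 and Theorem 4.3). Let $\|v_1\|,\dots,\|v_N\|\le1$, and suppose $\mathbb E\|\sum\xi_iv_i\|\ge\delta N$ for independent fair signs $\xi_i$. Then some $J\subseteq[N]$ with $|J|\ge c\delta^2N$ satisfies $\|\sum_Jt_iv_i\|\ge c\delta\sum_J|t_i|$ for all real $t_i$.

Throughout, $S'$ denotes an independent sample from $P$ that completes a given block to size $a$.

**Proposition 9** (A balanced block can be hidden). *There is a number $\Delta$, depending only on $E$ and $a$, with $1\le\Delta\le C\omega\beta$ and the following property. Let $p$ be a bounded probability density with respect to $P$, let $1\le k\le\sqrt a$, and suppose*
$$\nu:=\frac{15}{a}\big(k^2\|p\|_2^2+2k\|p\|_\infty\big)\le0.3 .$$
*Then there is an exchangeable random block $A\in\mathcal X^k$ such that:*

1. *each entry of $A$ has density $p$;*
2. *$\mathbb E\|\sum_Ae-k\,\mathbb E_P[pe]\|\le\Delta$;*
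3. *every symmetric real $h\in L^2(P^a)$ satisfies*
$$|\mathbb Eh(S'\cup A)|\le1.2\,\|h\|_2,\qquad\Big|\mathbb Eh(S'\cup A)-h_0-\mathbb E\sum_Ah_1\Big|\le1.2\,\nu\sqrt{\operatorname{Var}h}.$$

**Proof.** Fix $r$ with $2^r\ge k$, to be chosen below. Draw $N=2^rk$ independent points $X_1,\dots,X_N$ with density $p$. For $i=r-1,\dots,0$, round $i$ reduces $2^{i+1}k$ surviving points to $2^ik$ as follows.

- Sort the survivors by the value of $p$, breaking ties by index, and pair consecutive points.
- Divide the $2^ik$ pairs uniformly at random into $2^i$ groups of $k$ pairs.
- In each group, orient the pairs $(x,x')$ so that $\|\sum(e(x)-e(x'))\|\le2\beta_k$. This is possible by the definition of $\beta_k$. Take the first such orientation in a fixed order.
- Toss one fair coin for each group. According to the coin, keep all its first points or all its second points.

Let $A$ be the final $k$ points in uniformly random order. Given $X_1,\dots,X_N$, each index survives with probability exactly $2^{-r}$. This proves (1).

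*Step 1: balance.* Let $T_i(f)$ be $2^{-i}$ times the sum of $f$ over the population of size $2^ik$. Then $T_0(f)=\sum_Af$, and in round $i$,
$$T_i(f)-T_{i+1}(f)=2^{-i-1}\Big(\sum_{\rm kept}f-\sum_{\rm dropped}f\Big).\tag{1}$$
Put $\mathfrak R_q=\sup_{\|v_j\|\le1}\mathbb E\|\sum_{j\le q}\xi_jv_j\|$. For $f=e$, the bracket in (1) is a sum of $2^i$ vectors of norm at most $2\beta_k$, with independent fair signs. Applying symmetrization to $T_r(e)$ and summing over the rounds gives
$$\mathbb E\Big\|\sum_Ae-k\,\mathbb E_P[pe]\Big\|\le\frac{2k\,\mathfrak R_N}{N}+\beta_k\sum_{i<r}2^{-i}\mathfrak R_{2^i}.\tag{2}$$

In a Hilbert space $\mathfrak R_q\le\sqrt q$, so (2) is at most $4\beta_k$ for large $r$.

In a general space, choose $C'k^2\le2^r\le2C'k^2$, with $C'$ a large absolute constant. Consider vectors of norm at most one with $\mathbb E\|\sum_{j\le N}\xi_jv_j\|=\delta N$. If $\delta\le1/k$, then $\delta k\le\beta_k$. Otherwise Elton's theorem supplies at least $k$ of these vectors, and they show that $\beta_k\ge c\delta k$. Hence $k\mathfrak R_N/N\le C\beta_k$. Since $\mathfrak R_q\le q$, the right side of (2) is at most $(C+r)\beta_k\le C\omega\beta$. This proves claim (2).

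*Step 2: moments of the density on the block.* Because pairs are consecutive in sorted order, the bracket in (1) for $f=p$ has absolute value at most $\|p\|_\infty$. Thus $\sum_Ap\le T_r(p)+\|p\|_\infty$.

Let $d\le k$ and expand $(\sum_jp(X_j))^d$ over tuples of indices. A new index contributes its mean $\|p\|_2^2$, and a repeated index contributes at most $\|p\|_\infty$. Therefore
$$\mathbb E\Big(\sum_{j\le N}p(X_j)\Big)^d\le\big(N\|p\|_2^2+d\|p\|_\infty\big)^d .$$
Since $d\le2^r$, Minkowski's inequality yields
$$\mathbb E\Big(\sum_Ap\Big)^d\le Q^d,\qquad Q:=k\|p\|_2^2+2\|p\|_\infty .\tag{3}$$

*Step 3: joint survival.* Condition on all the points and on the history before round $i$. Fix $d\le k$ surviving indices. If two of them are paired, they cannot all survive. Otherwise, given the grouping, they all survive with probability at most $2^{-G}$, where $G$ is the number of groups they occupy.

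Reveal the groups of their pairs one at a time. The $j$th pair falls in an already occupied group with conditional probability at most $\min\{1,(j-1)2^{-i}\}$. Hence all $d$ survive this round with probability at most
$$2^{-d}\prod_{j=1}^d\big(1+\min\{1,(j-1)2^{-i}\}\big).$$
For an integer $l\ge1$, split the product $\prod_{i\ge0}(1+\min\{1,l2^{-i}\})$ according to whether $2^i\le l$. The first part is at most $2l$, and the second is at most $\exp(2)$. The product is thus at most $15l$. Multiplying over all rounds gives
$$\mathbb P(d\text{ given indices all survive}\mid X_1,\dots,X_N)\le15^d\,d!\,2^{-rd}.\tag{4}$$

*Step 4: hiding.* Sum (4) over the at most $N^d$ ordered tuples of distinct indices, and account for the random order of $A$. It follows that the first $d$ entries of $A$ have a density $\rho_d$ with respect to $P^d$, and
$$\rho_d\le\frac{(15k)^d}{\binom kd}\,p^{\otimes d}.$$
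Maclaurin's inequality and (3) give
$$\int\rho_d\,p^{\otimes d}\,dP^d=\mathbb E\prod_{j\le d}p(A_j)\le\mathbb E\Big(\frac1k\sum_Ap\Big)^d\le(Q/k)^d .$$
Therefore $\|\rho_d\|_2^2\le(15Q)^d/\binom kd$. Since $\binom kd/\binom ad\le(k/a)^d$,
$$\frac{\binom kd^2}{\binom ad}\,\|\rho_d\|_2^2\le\Big(\frac{15kQ}{a}\Big)^d=\nu^d.\tag{5}$$

Averaging over $S'$ removes every Hoeffding term that involves a point outside the block, so
$$\mathbb Eh(S'\cup A)=\sum_{d=0}^k\binom kd\langle h_d,\rho_d\rangle .$$
By (5), term $d$ is at most $\nu^{d/2}\binom ad^{1/2}\|h_d\|_2$ in absolute value. Apply Cauchy–Schwarz, once over $d\ge0$ and once over $d\ge2$, and use $(1-\nu)^{-1/2}\le1.2$. This proves claim (3). ∎

**Proposition 10** (A failed probe gives two blocks). *Let $u$ be bounded, $\Lambda>0$ and $0<t\le1/10$. Put $\delta=\mathrm{Err}(u;e,\Lambda)^{1/2}$, and suppose*
$$\delta\ge\frac{2(\|u-\mathbb Eu\|_\infty+2\Lambda)}{t\sqrt a}.\tag{6}$$
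*Then there are random blocks $A^+,A^-$ of a common size $1\le k\le t\sqrt a$. Each satisfies Proposition 9(3) with $\nu\le30t^2$, and*
$$\mathbb E\Big[\sum_{A^+}u-\sum_{A^-}u\Big]\ge\Lambda\,\mathbb E\Big\|\sum_{A^+}e-\sum_{A^-}e\Big\|+\frac{t\sqrt a}{2}\,\delta-2\Lambda\Delta.\tag{7}$$

**Proof.** The set $\{\langle w,e-\mathbb Ee\rangle:\|w\|_*\le\Lambda\}$ is convex and weakly compact in $L^2(P)$, as the image of a weak\*-compact ball. Let $f$ be its nearest point to $u-\mathbb Eu$, and put $\zeta=(u-\mathbb Eu-f)/\delta$.

Then $\mathbb E\zeta=0$ and $\|\zeta\|_2=1$, and (6) gives $\|\zeta\|_\infty\le t\sqrt a/2$. The nearest point maximizes the inner product with $\zeta$ over the convex set, so $\mathbb E[\zeta f]=\Lambda\|\mathbb E[\zeta e]\|$. Hence
$$\mathbb E[\zeta u]=\delta+\Lambda\|\mathbb E[\zeta e]\|.\tag{8}$$

Let $\mu=\mathbb E\zeta_+=\mathbb E\zeta_-\le1/2$. Since $1\le\|\zeta\|_\infty\|\zeta\|_1$, we have $t\sqrt a\,\mu\ge1$. Set $k=\lfloor t\sqrt a\,\mu\rfloor$ and $p_\pm=\zeta_\pm/\mu$. Then
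$$\frac{t\sqrt a}2\le\frac k\mu\le t\sqrt a,\qquad k^2\|p_\pm\|_2^2+2k\|p_\pm\|_\infty\le2t^2a .$$
Proposition 9 applies to both densities with $\nu\le30t^2\le0.3$. The resulting blocks satisfy
$$\mathbb E\Big[\sum_{A^+}u-\sum_{A^-}u\Big]=\frac k\mu\,\mathbb E[\zeta u],\qquad
\mathbb E\Big\|\sum_{A^+}e-\sum_{A^-}e\Big\|\le\frac k\mu\|\mathbb E[\zeta e]\|+2\Delta .$$
Together with (8), these give (7). ∎

**Proof of Theorem 3.** Take $\Lambda=L/\kappa$ and $t=\tau/10$. If (6) fails, then $\delta\le40(L+\kappa)/(\kappa\tau\sqrt a)$, which suffices because $L_*\le\sqrt a$.

Otherwise take $A^\pm$ from Proposition 10 and complete both with the same $S'$. Write $H=g\circ\phi^e$. Proposition 9(3), applied to $h=\|F-H\|$, bounds the expected prediction error on each $S'\cup A^\pm$ by $1.2\sqrt\varepsilon$. Sensitivity and the Lipschitz bound now give
$$\frac{\kappa}{\sqrt a}\,\mathbb E\Big[\sum_{A^+}u-\sum_{A^-}u\Big]-\eta
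\le\mathbb E\|F(S'\cup A^+)-F(S'\cup A^-)\|
\le3\sqrt\varepsilon+\frac{L}{\sqrt a}\,\mathbb E\Big\|\sum_{A^+}e-\sum_{A^-}e\Big\| .$$
Insert (7). The feature terms cancel because $\kappa\Lambda=L$, leaving
$$\delta\le\frac{20}{\kappa\tau}\Big(3\sqrt\varepsilon+\eta+\frac{2L\Delta}{\sqrt a}\Big).$$
Finally, $\Delta/\sqrt a\le C\omega/L_*$. ∎

**Proof of Theorem 5.** Put $q=L\Delta/\sqrt a$. We may assume $q,\varepsilon\le1$, since the zero probe has error at most $1$.

Let $H=g\circ\phi^e$ and $u=\sqrt a\,H_1$, where $H_1$ is the first Hoeffding kernel of $H$. Orthogonality gives $\|u-u_F\|_2\le\sqrt\varepsilon$, and we have $\sqrt{\operatorname{Var}H}\le2$. The Lipschitz bound gives $|u(x)-u(x')|\le2L$. Since $\mathbb Eu=0$, it follows that $\|u\|_\infty\le2L$.

Apply Proposition 10 to $u$ with $\Lambda=L$ and $t=\sqrt q/10$. If (6) fails, then $\delta\le8q/t$. Otherwise the second inequality of Proposition 9(3) gives
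$$\frac1{\sqrt a}\,\mathbb E\Big[\sum_{A^+}u-\sum_{A^-}u\Big]
\le\mathbb E\big[H(S'\cup A^+)-H(S'\cup A^-)\big]+144t^2
\le\frac L{\sqrt a}\,\mathbb E\Big\|\sum_{A^+}e-\sum_{A^-}e\Big\|+144t^2 .$$
By (7), $\delta\le288t+4q/t$. In both cases $\delta\le C\sqrt q$, and the triangle inequality finishes the proof. ∎

**Proof of Corollary 6.** We use the standard argument of Cesa-Bianchi et al. (1996). Let $w^*=(w,b)$ be the optimal probe in Theorem 3. Then $|b|\le1+\Lambda$ with $\Lambda=L/\kappa$, so $\|w^*\|^2\le2(1+\Lambda)^2$.

Put $z_j=(\hat e(X_j),1)$. Start at $w_1=0$ and set $w_{j+1}=w_j-r_jz_j/4$, where $r_j=\langle w_j,z_j\rangle-Y_j$. Let $r_j^*=\langle w^*,z_j\rangle-Y_j$. Since $\|z_j\|^2\le2$,
$$\|w_{j+1}-w^*\|^2-\|w_j-w^*\|^2\le-\tfrac12r_j(r_j-r_j^*)+\tfrac18r_j^2\le-\tfrac18r_j^2+\tfrac14(r_j^*)^2 .$$
Sum over $j$ and take expectations. By convexity, the average of $w_1,\dots,w_n$ has expected risk at most $2\,\mathrm{Err}(u;\hat e,\Lambda)+16(1+\Lambda)^2/n$. ∎

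## B Sharpness of the Threshold

Fix $T=2\sqrt{\log(10/\varepsilon)}$ and $M=\min\{a,\lceil T\sqrt a\rceil\}$, so that $\sqrt a\le M\le2T\sqrt a$.

A *code of separation $V>0$* consists of vectors $v_1,\dots,v_N$ in the unit ball, with $N\le\sqrt a$, and a vector $\bar z=\sum_iz_iv_i$ with $|z_i|\le1$, such that
$$\operatorname{dist}(t\bar z,\Gamma)\ge tV\quad\text{for }t=\frac{j}{4M},\ 1\le j\le2M.\tag{9}$$
Here $\Gamma$ is the integer span of the $v_i$.

The code is *$\delta_0$-spread* if, for every linear functional $w$, at least $\delta_0N$ of the numbers $|\langle w,v_i\rangle|$ are at least half their average.

**Proposition 11** (Codes hide labels). *Given a code of separation $V$ and an integer $R\ge1$, there is a feature map $e$ on a finite space that determines a balanced sign $y$ and has the following properties.*

1. *A head with $L\le8MR/V$ predicts $a^{-1/2}\sum_Sy$ with excess risk at most $\varepsilon$.*
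2. *$\mathrm{Err}(y;e)\ge16R/(16R+1)$.*
3. *If the code is $\delta_0$-spread, every affine halfspace has error at least $\frac12\big(1-(\delta_0R)^{-1/2}\big)$.*

**Proof.** An instance consists of independent fair signs $y,\xi_1,\dots,\xi_R$ and independent uniform indices $i_1,\dots,i_R\in[N]$. Define
$$e(x)=\frac1{2R}\Big(\sum_{l=1}^R\xi_lv_{i_l}+\frac{y\,\bar z}{4M}\Big).$$
Since $\|\bar z\|\le N\le M$, we have $\|e\|\le1$. Condition (9) with $j=2$ shows that $e(x)$ determines $y$.

(1) Write $Z(s)=\sum_sy$. Then $2R\sqrt a\,\phi^e(s)\in\Gamma+Z(s)\bar z/(4M)$. If $|Z(s)|,|Z(s')|\le M$, condition (9) gives
$$\|\phi^e(s)-\phi^e(s')\|\ge\frac{V}{8MR}\cdot\frac{|Z(s)-Z(s')|}{\sqrt a}.$$
On such sets, $Z/\sqrt a$ is therefore a well-defined $(8MR/V)$-Lipschitz function of $\phi^e$. Extend it to $E$ by McShane's extension theorem and clip it to $[-M/\sqrt a,M/\sqrt a]$.

This head is exact when $|Z|\le M$. By Cauchy–Schwarz, $\mathbb EZ^4\le3a^2$ and Hoeffding's inequality, its excess risk is at most
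$$4\,\mathbb E\Big[\frac{Z^2}{a}\mathbf 1\{|Z|>M\}\Big]\le4\sqrt{6\exp(-T^2/2)}\le\varepsilon .$$

(2) Any affine probe has the form $\Xi+\lambda y+b$, where
$$w_i=\frac{\langle w,v_i\rangle}{2R},\qquad \Xi=\sum_l\xi_lw_{i_l},\qquad\lambda=\frac1{4M}\sum_iz_iw_i .$$
Let $\bar w=N^{-1}\sum_i|w_i|$. Then $|\lambda|\le\bar w/4$, and $\operatorname{Var}\Xi\ge R\bar w^2\ge16R\lambda^2$. As $\Xi$ is independent of $y$, the squared error is at least
$$(1-\lambda)^2+16R\lambda^2\ge\frac{16R}{16R+1}.$$

(3) If $\bar w=0$, the classifier is constant and has error $1/2$. Suppose $\bar w>0$. On the event $|\Xi+b|>|\lambda|$, the prediction does not depend on $y$ and is wrong with probability $1/2$.

Let $J$ count the $l$ with $|w_{i_l}|\ge\bar w/2$. The Littlewood–Offord inequality of Erdős (1945) says that a randomly signed sum of $J$ reals of magnitude at least $\bar w/2$ lies in a given interval of length less than $\bar w$ with probability at most
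$$2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}.$$
Apply it conditionally on the indices and on the remaining signs. Since $J$ is binomial with success probability at least $\delta_0$,
$$\mathbb P(|\Xi+b|\le|\lambda|)\le\Big(\mathbb E\frac1{J+1}\Big)^{1/2}\le(\delta_0R)^{-1/2}.\qquad∎$$

**Proposition 12** (Euclidean codes). *There is an absolute $\delta_0>0$ such that, for every $1\le N\le\sqrt a$, Euclidean $\mathbb R^N$ contains a $\delta_0$-spread code of separation $c\sqrt N$.*

**Proof.** For $N$ below any fixed constant, use the standard basis and $z=(1,\dots,1)$.

For larger $N$ we use Berinde et al. (2008, Proposition 6 and Lemma 16), with expansion parameter $1/6$. They give absolute constants $d,\delta_0$ and a $0/1$ matrix $\Phi$ with $N$ columns, at most $N/4$ rows and at most $d$ ones in each column, such that
$$\|x_J\|_1\le\tfrac12\|x\|_1\qquad\text{for all }x\in\ker\Phi\text{ and }|J|\le\delta_0N.\tag{10}$$

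Let $\Pi$ be the orthogonal projection onto $\ker\Phi$, and let $v_i$ be its $i$th column. For any $w$, the vector $(\langle w,v_i\rangle)_i=\Pi w$ lies in $\ker\Phi$. If it is nonzero, its coordinates of at least half the average magnitude carry more than half its $\ell_1$ norm. By (10) there are more than $\delta_0N$ of them. So the vectors are spread.

It remains to choose $z$. Fix $0<c_1<1$, and call $z\in[-1,1]^N$ *bad* if
$$\|\Pi(tz-\lambda)\|_2<c_1t\sqrt N\quad\text{for some }0<t\le\tfrac12\text{ and }\lambda\in\mathbb Z^N .$$
In that case write $tz-\lambda=\Phi^\top\alpha+\Pi(tz-\lambda)$. Replacing $\lambda$ by $\lambda+\Phi^\top\lfloor\alpha\rfloor$ leaves $\Pi\lambda$ unchanged, so we may assume that the entries of $\alpha$ lie in $[0,1)$. Then $\|\lambda\|_1\le(d+2)N$. There are at most $C_1^N$ such integer vectors, with $C_1$ absolute.

For one of these vectors, a bad $z$ lies within $c_1\sqrt N$ of the subspace $\operatorname{row}(\Phi)+\mathbb R\lambda$. This subspace has codimension $q\ge N/2$.

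The uniform density on the cube is at most $3^N$ times the standard Gaussian density. Also,
$$\mathbb P(\chi_q^2\le c_1^2N)\le\exp(N/2)\,\mathbb E\exp\big(-\chi_q^2/(2c_1^2)\big)\le\exp(N/2)\,c_1^{N/2}.$$
A uniform $z$ is therefore bad with probability at most $(6C_1\sqrt{c_1})^N$. This is less than $1$ for a small absolute $c_1$. Any $z$ that is not bad satisfies (9) with $V=c_1\sqrt N$. ∎

**Proposition 13** (Codes in any norm). *Every $E$ contains a code of separation $c\beta/\log^2(3a)$.*

**Proof.** We use the tightness of the volume lower bound (Dadush et al., 2018). For any finite family of vectors in a $d$-dimensional normed space, some signed sum has norm at most
$$C(1+\log d)\max_J\operatorname{vol}(K_J)^{-1/|J|},\qquad K_J=\Big\{x\in\mathbb R^J:\Big\|\sum_{i\in J}x_iv_i\Big\|\le1\Big\},$$
where $J$ ranges over the nonempty linearly independent subfamilies.

Apply this to $\lfloor\sqrt a\rfloor$ vectors in the unit ball whose signed sums all have norm at least $\beta/2$. We obtain a subfamily of size $N\le\sqrt a$, with body $K$, such that
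$$V_0:=\operatorname{vol}(K)^{-1/N}\ge c\beta/\log(3a).$$

Let $z$ be uniform in $[-1,1]^N$. For $0<t\le1/2$, the cube $[-t,t]^N$ injects into $\mathbb R^N/\mathbb Z^N$ up to a null set. Hence
$$\mathbb P\big(tz\in\mathbb Z^N+tV_0K\big)\le\frac{\operatorname{vol}(tV_0K)}{(2t)^N}=2^{-N}.$$
If $2^N>2M$, a union bound gives a code of separation $V_0$.

Otherwise $N\le\log_2(2a)$. Since $K$ contains the $\ell_1$ ball, $V_0\le N$, so $\beta\le C\log^2(3a)$. A single unit vector with $z_1=1$ is a code of separation $1$, which then suffices. ∎

**Proof of Theorem 4.** In a Hilbert space, use Proposition 12 with $N=\min(D,\lfloor\sqrt a\rfloor)$. In other spaces, use Proposition 13. In both cases $V\ge c\beta/\omega^2$. Apply Proposition 11 with $R=\lceil1/(\delta_0\gamma^2)\rceil$.

For the majority label, $F=\operatorname{sgn}Z$ with $\operatorname{sgn}0=0$. Clip $g/\varepsilon$ to $[-1,1]$. This head is exact unless $|Z|>M$ or $0<|Z|<\varepsilon\sqrt a$. Each value of $Z$ has probability at most $a^{-1/2}$, so these events have total probability at most $C\varepsilon$. ∎

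**Proof of Corollary 7.** The upper bound follows from Theorem 3 and the zero probe.

For the lower bound, apply Propositions 11 and 12 in dimension $D-1$ with $R=1$. This gives $y',e',g'$ with $\mathrm{Err}(y';e')\ge1/2$, where $g'$ has excess risk at most $\varepsilon$ and Lipschitz constant at most $L'=CL_*\sqrt{\log(10/\varepsilon)}$.

Add an independent fair sign $y$ to each instance. For $0\le\theta\le1$, set
$$e=\big((y+\theta y')/4,\ e'/2\big).$$
Any affine probe equals $\alpha(y+\theta y')$ plus an affine function of $e'$. Its error for $y$ is at least $(1-\alpha)^2+\alpha^2\theta^2/2\ge\theta^2/3$.

The head $(p,q)\mapsto4p-\theta g'(2q)$ has excess risk at most $\varepsilon$ and Lipschitz constant at most $4+2\theta L'$. It is admissible for $\theta=\min\{1,L/(4L')\}$. The head $(p,q)\mapsto4p$ is admissible for $\theta=\sqrt\varepsilon$. The larger of the two resulting errors gives the claim. ∎

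## C Tasks Forced by the Label

Constants in this appendix may depend on $U$, $\psi$ and the task. Let $G$ be a centered Gaussian vector with the covariance of $U$. Let $\Pi$ be the orthogonal projection onto $I_\psi^\perp$, and put
$$d_\psi(h,h')=\mathbb E\|\psi(G+h)-\psi(G+h')\| .$$

**Proposition 14.** *Let $\theta\perp I_\psi$ and $u=\langle\theta,U\rangle$, scaled so that $|u|\le1$. There are $\kappa,\tau>0$ and a sequence $\eta_a\to0$ such that the label is $(\kappa,\tau,\eta_a)$-sensitive to $u$.*

**Proof.** For a smooth, compactly supported, vector-valued $\chi$, define
$$M_\chi(h)=\int\langle\psi(z+h),\chi(z)\rangle\,dz .$$
This function is smooth and constant along $I_\psi$. A vector $h$ is orthogonal to every $\nabla M_\chi(0)$ exactly when the distributional derivative $\partial_h\psi$ vanishes, that is, when $h\in I_\psi$. These gradients form a linear space, which must therefore be $I_\psi^\perp$.

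Choose test functions whose gradients form an orthonormal basis of $I_\psi^\perp$, and collect the corresponding $M_\chi$ into a vector-valued map $\mathbf M$. By continuity of its derivative, there is $r>0$ such that
$$\|\mathbf M(h)-\mathbf M(h')\|\ge\tfrac12\|\Pi(h-h')\|\qquad\text{for }\|h\|,\|h'\|\le r .$$
The density of $G$ is bounded below on the supports of the test functions. So the left side is at most a constant times $d_\psi(h,h')$. Hence, for some $\kappa>0$,
$$d_\psi(h,h')\ge\kappa\,|\langle\theta,h-h'\rangle|\qquad\text{for }\|h\|,\|h'\|\le r.\tag{11}$$

Put $Z_{a,k}=a^{-1/2}\sum_{j\le a-k}U(X_j)$, and define
$$\eta_a=\sup_{k\le\sqrt a,\ \|h\|,\|h'\|\le r}\Big|\,\mathbb E\|\psi(Z_{a,k}+h)-\psi(Z_{a,k}+h')\|-d_\psi(h,h')\Big| .$$
Consider any sequence with $a\to\infty$, $k_a\le\sqrt a$ and $(h_a,h_a')\to(h,h')$. The central limit theorem gives
$$(Z_{a,k_a}+h_a,\ Z_{a,k_a}+h_a')\Rightarrow(G+h,\ G+h').$$
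Since $\psi$ is bounded and almost everywhere continuous, both terms in the definition of $\eta_a$ converge to $d_\psi(h,h')$ along this sequence. Compactness then gives $\eta_a\to0$.

Finally take $\tau=\min\{1,r/\sup\|U\|\}$, and apply (11) with $h=a^{-1/2}\sum_AU$ and $h'=a^{-1/2}\sum_BU$. ∎

**Proof of Theorem 8.** Proposition 14 and Theorem 3 prove the "if" direction.

For existence and the converse, use the fixed feature map $e=\Pi U/\sup\|U\|$ in $\mathbb R^K$, where $L_*\to\infty$. By Fubini's theorem, $\psi=\tilde\psi\circ\Pi$ almost everywhere for some bounded measurable $\tilde\psi$. Choose bounded Lipschitz functions $g_j$ that converge to $\tilde\psi$ in $L^2$ of the law of $\Pi G$.

For fixed $j$, the central limit theorem shows that the excess risk of $g_j(\Pi a^{-1/2}\sum_SU)$ converges to $\mathbb E\|g_j(\Pi G)-\psi(G)\|^2$. Letting $j$ grow slowly enough with $a$ gives a subcritical sequence.

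Along this sequence the affine probes form the fixed finite-dimensional space $\{b+\langle\theta,U\rangle:\theta\perp I_\psi\}$. A task whose probe error tends to zero must belong to it. ∎

**The rate for the most frequent class.** Let $h\ne0$ lie in the sum-zero hyperplane. As $t\to+\infty$, the distribution $\psi(z+th)$ is eventually supported on the largest coordinates of $h$. As $t\to-\infty$, it is eventually supported on the smallest. These two sets of coordinates are disjoint, so $I_\psi=\{0\}$.

The map $\psi$ is constant on each of at most $2^K$ convex cells. Hence $z\mapsto\|\psi(z+h)-\psi(z+h')\|$ is a combination of at most $4^K$ indicators of convex sets, with bounded coefficients.

In fixed dimension, a normalized sum of $N$ bounded i.i.d. vectors with nonsingular covariance matches its Gaussian limit to within $O(N^{-1/2})$, uniformly over convex sets (Bentkus, 2003). Rescaling the covariance by $1-k/a$ costs a further $O_K(a^{-1/2})$ in total variation. Thus $\eta_a=O_K(a^{-1/2})$. For Hilbert-valued features and every class indicator $u$, Theorem 3 now gives
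$$\mathrm{Err}(u;e)\le C_K\left(\varepsilon+\frac{(L+1)^2}{L_*^2}\right).$$
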